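# On Incentivized Exploration with Noisy Rewards and Leaked Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incentivized exploration with Bernoulli rewards when each agent privately observes a random part of the history. Priors are independent across actions, have no ties, and satisfy an overlap condition. Suppose agents independently draw what they observe from one stationary distribution, and a positive fraction of them see old rounds with probability bounded away from zero. We prove that sublinear regret is achievable if and only if the expected number of agents who observe nothing is infinite. In particular, every policy has linear regret if agents see each past round with any fixed positive probability, or after any fixed delay.

When priors have finite support and older rounds are at least as visible as recent ones, the optimal regret is of order $\log T+\sum_{t\le T}e^{-\Theta(B_t)}$. Here $B_t$ is the expected number of the first $t$ agents who observe nothing. For full-support priors, sublinear regret is also achievable when agent $t$ sees each past round with probability $q_t\to0$.

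The lower bounds hold for Bayesian agents who break ties in the principal's favor. The upper bounds hold for agents who choose any undominated action, given a finite collection of priors with common supports.

## 1 Introduction

A platform learns which route or restaurant is best only when its users try the alternatives, and no user wants to pay for that experiment. Kremer et al. [2014] showed that a principal can resolve this conflict through private recommendations. Mansour et al. [2020] obtained optimal regret rates in the same way for noisy rewards. Both results assume that an agent knows nothing about the past beyond what the principal tells her. Actual users also read reviews and talk to each other.

Chakarov, Cohen and Srebro [2026] give a framework for agents who hold such **external information**. They replace obedience by *Pareto-optimal* (PO) behavior, in which an agent may take any action that is undominated given what she knows. For deterministic rewards, they exhibit an instance where exploration survives if each agent sees the history with probability $1/2$, and fails if everyone sees it. They ask which information structures permit exploration, and what happens under stochastic rewards. We answer both questions for a broad class of external information about the past.

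One might expect a small leak to be harmless. If each agent sees one percent of the history, the principal still has a hundred times more data than any agent. Our main result is that, with noisy rewards, this leak already forces linear regret.

The reason is that an agent can copy the most recent action she sees, and depart from it only when her sample shows that it is bad. If all agents used this deviation, each past action would be copied once in expectation, up to boundary effects. The copies would earn what the original agents earned, except that visible mistakes would be corrected. Since no agent gains by deviating, the expected number of visible mistakes is bounded independently of the horizon. Boundedly many noisy samples cannot rule out an action, so with constant probability the best action is abandoned.

### 1.1 Our Contributions

All results concern *regular* instances (Definition 1), which include every finite collection of independent Beta priors. Call an agent *blind* if she sees no past round, and let $B_t$ be the expected number of blind agents among the first $t$.

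- **An exact threshold.** For stationary information in which some agents have long memory, sublinear regret is achievable exactly when $B_t\to\infty$ (Theorem 1). The criterion does not depend on the instance.
- **The optimal regret.** For finite supports and monotone visibility, the optimal PO regret is of order $\log T+\sum_{t\le T}e^{-\Theta(B_t)}$, with constants independent of the information structure (Theorem 2 and Table 1).
- **Vanishing leaks.** For full-support priors, suppose agent $t$ samples past rounds at rate $q_t$. Exploration succeeds if $q_t\to0$, however slowly, and fails if $q_t$ stays bounded away from zero (Theorem 3).

**Table 1.** Consequences of Theorem 2 for regular instances with finite supports, up to constant factors.

| What an agent sees | Optimal regret |
|---|---|
| Nothing with probability $\lambda$, otherwise everything | $\log T+\min\{T,1/\lambda\}$ |
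| All rounds at least $D$ old, where $\mathbb P(D\ge t)=t^{-1/2}$ | $\log T$ |
| The same, with $\mathbb P(D\ge t)=\lambda/t$ for $t\ge2$ and small $\lambda$ | $T^{1-\Theta(\lambda)}$ |
| All rounds at least $d$ old | $Te^{-\Theta(d)}$ for large $T$ |
| Each round with probability $q$ | $Te^{-\Theta(1/q)}$ for large $T$ |

### 1.2 Related Work

Besides Chakarov et al., the closest work is by Bahar, Smorodinsky and Tennenholtz. Bahar et al. [2016] consider two actions with deterministic rewards and agents who see their neighbors' actions. They obtain exploration on sparse graphs and impossibility on the complete graph. Bahar et al. [2018] consider one safe and one noisy action, with each agent observing only her predecessor. They reach near-optimal welfare with an arbitrarily small subsidy. That structure has no long memory, and our lower bounds do not apply to it. Chakarov et al. trace the question of information about the past to Cohen and Mansour [2019].

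Myopic agents who see the entire history are known to incur linear regret [Banihashem et al., 2023], including in models with exploration episodes [Banihashem et al., 2026]. We show that failure persists when agents see an arbitrarily small fixed fraction of the history and a principal uses the rest optimally. Immorlica et al. [2020] let the principal choose which past rounds each agent sees. Ramalingam et al. [2026] dispense with a common prior by using agents' uncertainty about their arrival times. Our agents know their arrival times, and the principal cannot control what they see.

Our proofs build on several known ideas. Comparing an agent with an imitator is the improvement principle of social learning [Banerjee and Fudenberg, 2004; Acemoglu et al., 2011]. The change of measure follows Lai and Robbins [1985]. Hiding exploration among honest recommendations, and increasing its probability geometrically, come from Kremer et al. [2014], Mansour et al. [2020] and Sellke and Slivkins [2021].

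## 2 Deterministic versus Noisy Rewards

Three examples with the same prior show how noise and leaks interact.

**Example 1.** Let $\mu_1$ be uniform on $\{0.2,0.8\}$ and, independently, let $\mu_2$ be uniform on $\{0.1,0.7\}$. Action $a$ always pays exactly $\mu_a$.

Here the principal can disclose everything. Agent 1 plays action 1, and agent 2 tries action 2 exactly when it might be better. Regret is bounded, whatever part of the history agents see.

**Example 2.** Keep this prior, but let action $a$ pay a Bernoulli reward with mean $\mu_a$. Each agent sees each past round with probability $0.01$.

By Theorem 1, every principal policy now has linear regret.

**Example 3.** Modify Example 2 so that each agent is blind with probability $10^{-6}$, and otherwise samples as before.

By Theorem 2, the optimal regret is $\Theta(\log T)$, although the principal cannot tell who is blind.

## 3 Model

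There are $k\ge2$ actions and $T$ rounds. Nature selects a prior $\theta$ from a finite, commonly known collection $\Theta$, and draws means $\mu=(\mu_1,\dots,\mu_k)$ from it. Given $\mu$, each action $a$ has a *tape* of independent Bernoulli($\mu_a$) entries, and its $n$-th play pays the $n$-th entry. Agent $t$ plays $a_t$. The history $H_t$ lists the actions and rewards of the rounds before $t$, and $N_a(t)$ counts the plays of $a$ in the first $t$ rounds.

**Definition 1 (Regular Instance).** Let $m_-$ and $m_+$ be the smallest and largest of the prior means $\mathbb E_\theta\mu_a$, over all $a$ and $\theta$. The instance is *regular* if:

1. under each $\theta$, the means are independent, and almost surely distinct and in $(0,1)$;
2. each $\mu_a$ has the same support $S_a$ under all $\theta\in\Theta$;
3. $\min S_a<m_-$ and $\max S_a>m_+$ for every $a$.

Some overlap is needed even without leaks, because an action whose prior mean lies below the support of another action is never played.

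**Principal Policies.** The principal knows $T$, $\Theta$ and the distribution of the external information, and commits to a policy. In round $t$ it sends a private message $\sigma_t$ from a countable set. The message may depend on $H_t$ and on the principal's present and past coin tosses. To *disclose* is to send $H_t$.

**Information Settings.** Agent $t$ privately draws a set $A_t\subseteq\{1,\dots,t-1\}$. These sets are independent of one another, of $\mu$, of the tapes and of the principal's coins. Her external information $f_t$ lists the time, action and reward of each round in $A_t$. Write
$$\beta_t=\mathbb P(A_t=\emptyset),\qquad B_T=\sum_{t\le T}\beta_t .$$

**Definition 2 (Stationary Information).** The information is *stationary* if each agent draws a profile $p:\{1,2,\dots\}\to[0,1]$ from a fixed distribution, and each lag $j$ is then *visible* independently with probability $p(j)$. The set $A_t$ consists of the rounds $t-j$ with $j<t$ visible. Stationary information has *long memory* if $\liminf_j p(j)>0$ with positive probability. It is *monotone* if $p$ is almost surely nondecreasing.

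Profiles may be $\{0,1\}$-valued, so stationarity allows any random set of lags. Let $L$ be the smallest visible lag, with $L=\infty$ if there is none. Then $\beta_t=\mathbb P(L\ge t)$ and $B_T=\mathbb E\min\{L,T\}$. In particular, $B_T\to\infty$ if and only if $\mathbb EL=\infty$.

**Agent Behavior Policies.** A behavior policy for agent $t$ maps $(\sigma_t,f_t)$ to an action. A sequence of behavior policies is *$\theta$-Bayesian* if each maximizes $\mathbb E_\theta[\mu_a\mid\sigma_t,f_t]$ given the earlier ones, with ties broken in any way. The next definition is that of Chakarov et al., written so that null events need no separate convention.

**Definition 3 (PO Behavior).** A *world* for agent $t$ consists of a prior in $\Theta$ and PO policies for the earlier agents. At $(\sigma,f)$, action $b$ *dominates* $a$ if
$$\mathbb E\big[(\mu_b-\mu_a)\mathbf 1\{\sigma_t=\sigma,\ f_t=f\}\big]\ge0$$
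in every world, with strict inequality in at least one. A policy is *PO* if it never selects a dominated action.

**Regret.** Let $\mathrm{Reg}_T=\mathbb E[T\max_a\mu_a-\sum_{t\le T}\mu_{a_t}]$. The PO regret of a principal policy is the supremum of $\mathrm{Reg}_T$ over priors in $\Theta$ and PO sequences. Its infimum over principal policies is $\mathrm{Reg}^*_T$.

**Observation 1.** *For every principal policy and every $\theta\in\Theta$, some PO sequence is $\theta$-Bayesian.*

*Proof.* We follow Proposition 1 of Chakarov et al. and choose the policies in order. Domination is a strict partial order on a finite set. An action that dominates a best response in the world built so far is itself a best response there. So some best response is undominated. ∎

Lower bounds for all $\theta$-Bayesian sequences therefore apply to $\mathrm{Reg}_T^*$. They also apply to all Bayesian incentive-compatible recommendation policies.

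## 4 Audit-Proof Play

An agent's action is correlated with her sample, so the agents who explore may be precisely those with misleading samples. To avoid this selection effect, we evaluate each action against a fresh sample.

**Definition 4 (Auditor).** A *$q$-auditor* is a rule that receives $a_s$ and a sample containing each round before $s$ independently with probability $q$. It outputs an action $\phi_s$ and has no effect on play. Its *gain* is
$$\Gamma_\tau=\sum_{s\le\tau}\mathbb E[\mu_{\phi_s}-\mu_{a_s}].$$
For $K\ge1$, play is *$K$-audit-proof up to $T$* if $\Gamma_\tau\le K$ for every $(1/K)$-auditor and every $\tau\le T$.

**Lemma 1.** *Fix any principal policy and $\theta$-Bayesian agents.*

*(a) If the information is monotone and $T\ge4B_T$, play is $4B_T$-audit-proof up to $T$.*

*(b) If the information has long memory and $\mathbb EL<\infty$, play is $K$-audit-proof up to every $T$, where $K$ depends only on the information structure.*

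*(c) The conclusion of (b) also holds if agent $t$ sees each earlier round independently with probability $q_t$, where $\liminf q_t>0$.*

*Proof.* Fix a $q$-auditor. Suppose that each agent $t>t_1$ can use her private draw to select a lag $\Lambda$ and an event $Z$, with a joint law independent of $t$, such that the following holds. If $\Lambda<t$, she sees round $t-\Lambda$. If $Z$ also occurs, she can thin her observations to a rate-$q$ sample of the rounds before $t-\Lambda$. She may use her profile for this, since she can resample it from its conditional law given $A_t$.

Consider this deviation when $\Lambda<t$: on $Z$, play the auditor's output for round $t-\Lambda$, and otherwise copy $a_{t-\Lambda}$. Put $W_s=\mathbb E\mu_{a_s}$ and $V_s=\mathbb E\mu_{\phi_s}$. The agent best responds and her draw is independent of the past, so
$$W_t\ge\sum_{s<t}\big[\mathbb P(\Lambda=t-s,Z^c)\,W_s+\mathbb P(\Lambda=t-s,Z)\,V_s\big].$$
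For $t\le t_1$, this holds after adding $1$ to the left side. Summing over $t\le\tau$ and using $W_s,V_s\in[0,1]$ gives
$$t_1+\sum_{s\le\tau}W_s\ge\sum_{s\le\tau}\big[\mathbb P(Z^c)W_s+\mathbb P(Z)V_s-\mathbb P(\Lambda>\tau-s)\big].$$
Hence
$$\mathbb P(Z)\,\Gamma_\tau\le t_1+\mathbb E\min\{\Lambda,\tau\}.\tag{1}$$

For (a), take $t_1=0$, $q=1/(4B_T)$, $\Lambda=L$ and $Z=\{L\le T,\ p(L)\ge q\}$. Monotonicity permits the thinning. We have $\mathbb P(L>T)\le B_T/T\le1/4$, and
$$\mathbb P(L\le T,\ p(L)<q)=\sum_{j\le T}\mathbb E\big[\mathbb P(L\ge j\mid p)\,p(j)\,\mathbf 1\{p(j)<q\}\big]\le qB_T=\tfrac14 .$$
Thus $\mathbb P(Z)\ge1/2$ and $\Gamma_\tau\le2B_T$.

For (b), choose $j_0$ and $q_0>0$ such that $Z=\{p(j)\ge q_0\text{ for all }j\ge j_0\}$ has positive probability. On $Z$, let $\Lambda$ be the first visible lag that is at least $j_0$. Off $Z$, let $\Lambda=L$. Then $\mathbb E\Lambda\le\mathbb EL+j_0+1/q_0$. With $t_1=0$, the value $K=\max\{1/q_0,\mathbb E\Lambda/\mathbb P(Z)\}$ works.

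For (c), choose $t_1$ and $q_0>0$ with $q_t\ge q_0$ for $t>t_1$. These agents first thin their observations to rate $q_0$. Then $\Lambda$ is geometric, $Z$ is the sure event, and $K=t_1+1/q_0$ works. ∎

**Proposition 1.** *For every regular instance there are $c,C>0$ such that the following holds under each $\theta\in\Theta$, for all principal and behavior policies. First, $\mathrm{Reg}_T\ge c(1+\log T)$. Second, if play is $K$-audit-proof up to $T$, then $\mathrm{Reg}_T\ge cTe^{-CK}$.*

*Proof sketch.* Consider states in which one action is near the bottom of its support and the others are better. A first auditor shows that, with constant probability, a better action is well sampled within $O(K)$ rounds. A second shows that the bad action then stops after $O(K)$ plays, again with constant probability. Making that action the best changes the probability of such a history by a factor of at least $e^{-O(K)}$. The full proof is in Appendix B. ∎

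## 5 Regret under Leaked Histories

Complete proofs for this section are in Appendix C.

### 5.1 Stationary Information

**Theorem 1.** *Consider a regular instance and stationary information.*

1. *If $\mathbb EL=\infty$, then $\mathrm{Reg}^*_T=o(T)$.*
2. *If $\mathbb EL<\infty$ and the information has long memory, there is $c>0$ such that $\mathrm{Reg}_T\ge cT$ for every $T$, every principal policy, every $\theta\in\Theta$ and all $\theta$-Bayesian agents. In particular, $\mathrm{Reg}^*_T\ge cT$.*

*Proof sketch.* Part 2 follows from Section 4. For part 1, a fixed number of disclosure rounds gives each action a constant chance of looking best under all priors. The principal hides random recommendations among these honest ones. Blind agents follow them, so each action receives on the order of $B_t$ plays by time $t$. ∎

### 5.2 Monotone Information

**Theorem 2.** *For every regular instance with finite supports there are $c,C>0$ such that, for all monotone stationary information and all $T\ge2$,*
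$$c\Big(\log T+\sum_{t\le T}e^{-CB_t}\Big)\le\mathrm{Reg}^*_T\le C\Big(\log T+\sum_{t\le T}e^{-cB_t}\Big).$$
*The lower bound holds for all $\theta$-Bayesian agents and does not need finite supports.*

*Proof sketch.* Blind agents may be rare, so the principal must keep the others from making mistakes while it waits. An undominated action can be poor in the true world, so statistical evidence is not enough for this.

The principal therefore attaches a *certificate* to a recommendation. It states truthfully that all recent odd-numbered agents played the action that now looks best, without naming that action. An agent who has seen any of those rounds identifies the action with certainty and plays it. A blind agent still follows the recommendation. ∎

**Remark 1 (Payments).** Suppose the principal may also make nonnegative payments, of expected total $S$, to Bayesian agents. Then (1) holds with $S$ in place of $t_1$. Under monotone information this gives $\mathrm{Reg}_T\ge cTe^{-C(B_T+S)}$. If $\mathbb EL<\infty$, regret $T^{1-\Omega(1)}$ therefore requires payments of $\Omega(\log T)$.

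### 5.3 Vanishing Leaks

When the information changes over time, finitely many blind agents can be enough. The next theorem covers, for example, $q_t=1/\log(t+2)$, for which $B_t$ is bounded.

**Theorem 3.** *Consider a regular instance with $S_a=[0,1]$ for every $a$. Let agent $t$ see each earlier round independently with probability $q_t$. If $q_t\to0$, then $\mathrm{Reg}^*_T=o(T)$. If $\liminf q_t>0$, then $\mathrm{Reg}^*_T=\Omega(T)$, and this lower bound holds for all $\theta$-Bayesian agents.*

*Proof sketch.* With tiny probability, a run of blind agents produces strong evidence for an action. The principal then discloses everything except the last two blocks of rounds, which most agents do not see. The chance of good news in one block justifies twice as much exploration in the next. After finitely many doublings, the action is explored with probability close to one. ∎

## 6 Discussion and Future Work

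For stationary leaks with long memory, the possibility of exploration depends only on the age of the most recent round an agent sees. A large advantage in data does not let the principal overcome imitation.

Several cases remain open. The constants in the two exponents of Theorem 2 do not match, and for continuous priors we determine the threshold but not the rate. We do not classify stationary structures that have $\mathbb EL<\infty$ and lack long memory. Correlated priors and private signals that do not come from the history also lie outside our model.

## A Notation and Basic Facts

Constants $c,C>0$ depend only on the instance and may change between occurrences. Let $M_{\theta,a}(n)$ be the posterior mean of $\mu_a$ under $\theta$, given the first $n$ entries of its tape.

**(F1) Likelihood.** Fix all policies. Given $\mu$, the probability of a history is the product of its reward likelihoods and a factor that does not depend on $\mu$. This remains true after conditioning on the principal's coins and the sets $A_s$. So under $\theta$, given $(H_t,\sigma_t,f_t)$, the means are independent with expectations $M_{\theta,a}(N_a(t-1))$.

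Consequently, a PO agent does not play $a$ if one action $b$ has a strictly larger posterior mean under every prior, at every history consistent with her information.

**(F2) Monotonicity.** Appending a success, or changing a failure to a success, weakly raises a posterior mean. Appending a failure weakly lowers it. Each operation reweights the posterior by a monotone function.

**(F3) Consistency.** Under any true prior in $\Theta$, almost surely $M_{\theta,a}(n)\to\mu_a$ for all $\theta$ and $a$. Indeed, by the strong law, the likelihood outside a neighborhood of $\mu_a$ is eventually exponentially smaller than on a smaller neighborhood. The latter has positive mass under every $\theta$, since supports are common. By bounded convergence,
$$\mathrm{err}(n):=\max_{\theta^*\in\Theta}\mathbb E_{\theta^*}\max_{\theta,a}\sup_{i\ge n}|M_{\theta,a}(i)-\mu_a|\longrightarrow0 .$$

With finite supports, for any fixed $\gamma>0$,
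$$\mathbb P\Big(\max_{\theta,a}\sup_{i\ge n}|M_{\theta,a}(i)-\mu_a|>\gamma\Big)\le C_\gamma e^{-cn}.\tag{2}$$
To see this, note that the posterior weight of a point $x\ne\mu_a$ is at most $C$ times the square root of its likelihood ratio against $\mu_a$. After $i$ entries this square root has expectation $\big(\sqrt{x\mu_a}+\sqrt{(1-x)(1-\mu_a)}\big)^i$, which decays geometrically. Markov's inequality and a union bound give (2).

**(F4) Exploitation.** Suppose that, with probability at least $1-\alpha$, every action has been played at least $n$ times. If the principal discloses, a PO agent's expected regret is at most $\alpha+2\,\mathrm{err}(n)$. This is because, by (F1), under some prior her action has a posterior mean at least that of the best action.

## B Proof from Section 4

*Proof of Proposition 1.* Fix $\theta$ and let $\ell=\min_a\min S_a$. Since there are no ties, at most one mean has an atom at $\ell$. Label that action $1$. If there is none, give this label to any action with $\min S_a=\ell$.

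For $b\ne1$ we have $\mu_b>\ell$ almost surely and $\mathbb P(\mu_b<m_-)>0$. So for some $d>0$ the event
$$J=\{\ell+d\le\mu_b<m_-\text{ for all }b\ne1\}$$
has positive probability. Put $\delta=d\,\mathbb P(J)/32$. For small enough $\eta>0$, both
$$G=J\cap\{\mu_1\le\ell+\delta\}\quad\text{and}\quad G'=J\cap\{m_++\eta\le\mu_1\le1-\eta\}$$
have positive probability. On $G$, every other action beats action 1 by at least $d/2$. On $G'$, action 1 beats every other action by at least $\eta$.

**Change of measure.** The other means have the same law given $G$ as given $G'$, and are independent of $\mu_1$. On $G'$, each possible reward of action 1 has probability at least $\eta$. By (F1), a history with at most $n$ plays of action 1 is therefore at least $\eta^n$ times as likely given $G'$ as given $G$. Thus
$$\mathrm{Reg}_T\ge\mathbb P(G')\,(T-n)\,\eta^{n+1}\,\mathbb P(N_1(T)\le n\mid G).\tag{3}$$

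We also have $\mathrm{Reg}_T\ge\mathbb E\max_a\mu_a-\max_a\mathbb E\mu_a>0$, from the first round alone.

Take $n=\lfloor\log T/(2\log(1/\eta))\rfloor$. If $\mathbb P(N_1(T)\le n\mid G)\ge1/2$, then (3) gives regret at least $c(T-n)/\sqrt T$. Otherwise, the plays of action 1 on $G$ cost at least $c(n+1)$. This proves the first claim.

For the second claim, let $\tau=\lceil AK\rceil$, where $A$ is a large constant chosen below. If $T<4\tau$, the claim follows from $\mathrm{Reg}_T\ge c$. Otherwise, by (3), it suffices to show
$$\mathbb P(N_1(T)<2\tau\mid G)\ge\tfrac16 .\tag{4}$$
In the proof of (4), the constants $C$ do not depend on $A$.

**The auditor's sample.** Mark each tape entry independently with probability $1/K$. The gain is a sum of expectations, so we may take the auditor's sample in each round to be the marked entries read before that round.

Let $\nu_a(n)$ count the marks among the first $n$ entries of tape $a$. Let $\bar X_a(m)$ be the mean of its first $m$ marked entries. Hoeffding's inequality and a union bound give, for $\zeta>0$ and $z\ge0$,
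$$\mathbb P\big(\exists\,m\ge\max\{1,z\}:\ |\bar X_a(m)-\mu_a|\ge\zeta\ \big|\ \text{marks}\big)\le C_\zeta e^{-2\zeta^2z}.\tag{5}$$
Since $\nu_1(n)$ is binomial, for $\lambda>0$ we have
$$\sum_{n\ge0}\mathbb Ee^{-\lambda\nu_1(n)}=\frac K{1-e^{-\lambda}}.\tag{6}$$

**Step 1: a better action is sampled early.** By right-continuity, choose $\zeta\in(0,\delta/2]$ such that
$$\mathbb P(\mu_1\le\ell+\delta+2\zeta)\le2\,\mathbb P(\mu_1\le\ell+\delta).$$
The first auditor replaces action 1 by action 2 whenever its sample of action 1 is nonempty and has mean at most $\ell+\delta+\zeta$. It changes nothing else.

Call a play of action 1 *unreliable* if that sample is empty or its mean differs from $\mu_1$ by at least $\zeta$. By (5) and (6), the expected number of unreliable plays is at most $CK$.

At a reliable play, the auditor switches whenever $\mu_1\le\ell+\delta$, and only if $\mu_1\le\ell+\delta+2\zeta$. Such a switch gains at least $d/2$ on $G$. It never loses more than $2\delta$, because $\mu_2\ge\ell$. Hence
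$$K\ge\Gamma_\tau\ge\tfrac d2\,\mathbb E[N_1(\tau)\mathbf 1_G]-4\delta\tau\,\mathbb P(\mu_1\le\ell+\delta)-CK .$$
The middle term equals $d\tau\,\mathbb P(G)/8$. So $\mathbb E[N_1(\tau)\mid G]\le\tau/4+CK$, which is at most $\tau/3$ for large $A$. By Markov's inequality,
$$\mathbb P(N_1(\tau)\le\tau/2\mid G)\ge\tfrac13 .\tag{7}$$

**Step 2: action 1 is then abandoned.** Write $n_a$ for the size of the current sample of action $a$. The second auditor changes only plays of action 1, and only when $n_1\ge1$. It substitutes the first $b\ne1$, if any, such that
$$n_b\ge\frac{n_1}{16k}\quad\text{and}\quad\bar X_b(n_b)\ge\bar X_1(n_1)+\frac d4 .$$

Suppose the substitution at the $n$-th play of action 1 has $\mu_b<\mu_1$. Then some sample of size at least $\max\{1,\nu_1(n-1)/(16k)\}$ has error at least $d/8$. By (5) and (6), the expected total loss from such substitutions is at most $CK$.

Put $z=\tau/(4kK)$. Let $Q$ be the event that:

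- $\nu_1(2\tau)\le4\tau/K$;
- $\nu_a(\lceil\tau/(2k)\rceil)\ge z$ for every $a$;
- $|\bar X_a(m)-\mu_a|<d/8$ for every $a$ and every $m\ge z$.

Since $\tau/K\ge A$, Chernoff's bound and (5) give $\mathbb P(Q^c)\le Ce^{-cA}$.

Let $F=G\cap\{N_1(\tau)\le\tau/2\}\cap\{N_1(T)\ge2\tau\}$. On $F$, some $b\ne1$ has at least $\tau/(2k)$ plays by round $\tau$. The plays of action 1 numbered $\tau+1,\dots,2\tau$ all occur later. On $F\cap Q$, at each of these plays,
$$z\le n_1\le\frac{4\tau}K,\qquad n_b\ge z\ge\frac{n_1}{16k},\qquad\bar X_b(n_b)-\bar X_1(n_1)\ge\frac d4 .$$
So each of these $\tau$ plays is replaced, with a gain of at least $d/2$. Therefore
$$K\ge\Gamma_T\ge\tfrac d2\,\tau\big(\mathbb P(F)-Ce^{-cA}\big)-CK .$$
For large $A$ this gives $\mathbb P(F)\le\mathbb P(G)/6$. Together with (7), it proves (4). ∎

## C Proofs from Section 5

### C.1 Lower Bounds

The lower bounds of Theorems 1 and 3 follow from Proposition 1, Lemma 1(b,c) and Observation 1.

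For Theorem 2, apply Proposition 1 and Lemma 1(a) to the first $t\le T$ rounds. This gives $\mathrm{Reg}_T\ge\mathrm{Reg}_t\ge cte^{-CB_t}$ when $t\ge4B_t$. When $t<4B_t$, the same bound follows from $\mathrm{Reg}_t\ge c$.

Let $D=\max_{t\le T}te^{-CB_t}$, so that $\mathrm{Reg}_T\ge cD$. Then
$$\sum_{t\le T}e^{-2CB_t}\le\sum_{t\ge1}\min\{1,D^2/t^2\}\le2D .$$
Averaging with the logarithmic bound of Proposition 1 completes the proof. ∎

### C.2 Every Action Can Lead

Fix $\gamma\in(0,1)$ with $m_++\gamma<\max S_a$ for all $a$. If the supports are finite, they are disjoint, and we also require points of different supports to be at least $3\gamma$ apart. Action $a$ *leads* at a history if, under every prior, its posterior mean exceeds all others by at least $\gamma$.

**Lemma 2.** *There are $t_0$ and $\rho_0\in(0,1]$, depending only on the instance, with the following property. If the principal discloses in the first $t_0$ rounds, then for every $a$, every $t>t_0$ and every world, with probability at least $\rho_0$ action $a$ leads at all of $H_{t_0+1},\dots,H_t$.*

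*Proof.* For an integer $n_0$, let $E_a$ be the following event.

- Each tape $b\ne a$ starts with $n_0$ failures, and $M_{\theta,b}(n)<m_-$ for all $\theta$ and all $n\ge n_0$.
- Tape $a$ starts with $n_0$ successes, and $M_{\theta,a}(n)>m_++\gamma$ for all $\theta$ and all $n\ge n_0$.

By regularity and (F3), for large $n_0$ the conditions on posterior means have positive probability under each prior. By (F2), overwriting the first $n_0$ entries as prescribed preserves these conditions. Given $\mu$, the prescribed entries have positive probability and are independent of the later ones. So $\rho_0=\min_{\theta,a}\mathbb P_\theta(E_a)$ is positive.

On $E_a$, the posterior means of $a$ are always at least $m_-$, and those of the other actions are always at most $m_+$. By (F1), disclosure never leads to a play of an action $b\ne a$ that already has $n_0$ plays. After $t_0=kn_0$ disclosure rounds, $a$ therefore has at least $n_0$ plays. It leads from then on, whatever is played. ∎

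Set $\varepsilon=\gamma\rho_0/4$ for the rest of the appendix.

### C.3 Upper Bounds of Theorems 1 and 2

**The policy.** Its parameters are a cutoff $\tau$ and numbers $\delta_t\in(0,1]$. Round $t$ is *active* if it is even and $2t_0<t\le\tau$. In all other rounds the principal discloses.

Call $H_t$ *$a$-stable* if $a$ leads at $H_t$ and $a_s=a$ for every odd $s\in[t/2,t)$. Call it *stable* if it is $a$-stable for some $a$. By Lemma 2 and (F1), in an active round $H_t$ is $a$-stable with probability at least $\rho_0$, for each $a$ and in every world.

In an active round the principal draws a uniform action $U_t$. It independently selects a row of the following table and sends the indicated message.

| Probability | $H_t$ is $a$-stable | $H_t$ is not stable |
|---|---|---|
| $\varepsilon$ | $(U_t,\text{certified})$ | $(U_t,\text{plain})$ |
| $\delta_t/2$ | $(a,\text{plain})$ | $H_t$ |
| $1-\varepsilon-\delta_t/2\ge1/4$ | $(a,\text{certified})$ | $H_t$ |

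**Blind agents follow.** Suppose that
$$\mathbb P(H_t\text{ is not stable})\le\delta_t\quad\text{in every world.}\tag{8}$$
Then for $b\ne a$, in every world,
$$\mathbb E\big[(\mu_a-\mu_b)\mathbf 1\{\sigma_t=(a,\text{certified})\}\big]\ge\frac{\gamma\rho_0}4-\frac\varepsilon k>0,$$
$$\mathbb E\big[(\mu_a-\mu_b)\mathbf 1\{\sigma_t=(a,\text{plain})\}\big]\ge\frac{\delta_t\gamma\rho_0}2-\frac{\varepsilon\delta_t}k>0 .$$
Blindness is independent of $(\mu,\sigma_t)$, so a blind PO agent plays the recommended action.

Suppose (8) holds in all active rounds before $t$. Action $a$ is then played in each such round $s$ in which the first row is selected, $U_s=a$, and the agent is blind. These events are independent across rounds and have probabilities $\varepsilon\beta_s/k$. Since $\beta_s$ is nonincreasing, $N_a(t-1)$ is bounded below by a sum of independent indicators with mean at least
$$\frac\varepsilon k\Big(\frac{B_{\min\{t,\tau\}}}2-t_0-1\Big).\tag{9}$$

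*Proof of Theorem 1, part 1.* Take $\delta_t=1$, so that (8) is automatic, and take $\tau=\lfloor\sqrt T\rfloor$. Since $B_\tau\to\infty$, (9) shows that for each fixed $n$, all actions have $n$ plays by round $\tau$ with probability $1-o(1)$, uniformly over worlds. By (F4), $\limsup_T\mathrm{Reg}^*_T/T\le2\,\mathrm{err}(n)$. Let $n\to\infty$. ∎

*Proof of the upper bound in Theorem 2.* Let $a^*$ be the best action. Let $G_t$ be the event that $a^*$ leads at $H_s$ for all $s\in[t/2,t]$.

Assume (8) in the active rounds before $t$. Since $\beta_s$ is nonincreasing, $B_{\min\{\lceil t/2\rceil,\tau\}}\ge B_{\min\{t,\tau\}}/2$. Apply Chernoff's bound to (9) at time $\lceil t/2\rceil$, and then apply (2). Except with probability
$$C_0\exp\big(-c_0B_{\min\{t,\tau\}}\big),\tag{10}$$
all posterior means from that time onward are within $\gamma$ of the true means, and so $G_t$ holds. The constants $c_0,C_0$ depend only on the instance. We take $C_0$ large enough to cover the case where (9) is nonpositive.

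Define $\delta_t$ as the minimum of $1$ and (10). On $G_t$, the odd agents in $[t/2,t)$ play $a^*$, so $H_t$ is $a^*$-stable. Induction on $t$ now gives (8) in every active round, and $\mathbb P(G_t^c)\le\delta_t$ in every round.

We next count mistakes. On $G_t$, an agent who receives the history plays $a^*$. Consider instead an agent who receives a certified message and sees an odd round $s\in[t/2,t)$. Every history consistent with her information is $a_s$-stable. By (F1) she plays $a_s$, which equals $a^*$ on $G_t$.

A mistake on $G_t$ thus requires an active round in which either the second row is selected or the agent sees no odd round in $[t/2,t)$. Those rounds have lags $1,3,\dots,2m-1$, where $m=\lceil t/4\rceil$. By monotonicity, she misses them all with probability
$$\mathbb E\prod_{i\le m}(1-p(2i-1))\le\mathbb E\prod_{i\le m}(1-p(i))\le\beta_m .$$
Each $m$ arises from at most two even values of $t$. Hence, in every world,
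$$\mathrm{Reg}_T\le\tfrac32\sum_{t\le T}\delta_t+2B_\tau .$$

Let $\tau$ be the first $t\le T$ with $B_t\ge(\log T)/c_0$, or $T$ if there is none. Then $B_\tau\le1+(\log T)/c_0$, and $\delta_t\le C_0/T$ for $t>\tau$. This gives the stated bound. ∎

### C.4 Upper Bound of Theorem 3

Fix $n\ge1$ and $\alpha>0$. We construct a finite *campaign* for an action $a$, after which $a$ has at least $n$ plays with probability at least $1-2\alpha$ in every world. Its starting time and length do not depend on $T$.

The principal runs one campaign for each action, one after another, and discloses in all other rounds. By (F4), this gives
$$\limsup_T\mathrm{Reg}_T^*/T\le2k\alpha+2\,\mathrm{err}(n).$$
Since $n$ and $\alpha$ are arbitrary, the construction will prove the theorem.

**Parameters.** Each posterior mean is below $1$, and by (F3) it converges to a limit below $1$. So there is $\zeta>0$ such that, under each true prior, with probability at least $1-\alpha$,
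$$M_{\theta,b}(i)\le1-2\zeta\quad\text{for all }\theta,b,i.\tag{11}$$
Call a history *open* if $a$ has fewer than $n$ plays and all current posterior means, under all priors, are at most $1-2\zeta$.

Since $S_a=[0,1]$, there is $r\ge n$ such that any list of fewer than $n$ rewards of $a$, followed by $r$ successes, gives a posterior mean of at least $1-\zeta$ under every prior. There are finitely many such lists. Let $\rho>0$ be a lower bound, over these lists and all priors, on the posterior probability of $r$ further successes.

Fix an integer $R>4/(\rho\zeta)$. Start the campaign after round $t_0$, and late enough that from then on
$$2Rr^2q_t\le\min\{\alpha,\rho\zeta/2\}.\tag{12}$$
In particular $q_t<1$, so $\beta_t>0$.

The campaign is divided into blocks. Block 1 has $r$ rounds, and each later block has $R$ *slots* of $r$ rounds. Let $h_j$ be the history at the end of block $j$, and let $h_0$ be the history at the start of the campaign.

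We define numbers $x_j>0$ and events $F_j$, known to the principal at the end of block $j$, with the following invariant. In every world, whenever $h_0,\dots,h_{j-1}$ are open,
$$\mathbb E\big[(\mu_a-\mu_b)\mathbf 1_{F_j}\mid h_{j-1}\big]\ge x_j\rho\zeta/2\quad\text{for all }b\ne a.\tag{13}$$

**Block 1.** In each round, the principal recommends $a$ if $a$ leads or an independent coin of bias $\varepsilon$ shows heads. Otherwise it discloses. A blind agent follows this recommendation, since $\gamma\rho_0-\varepsilon>0$.

With probability $x_1=\prod_{t\in\text{block }1}\varepsilon\beta_t>0$, all coins show heads and all $r$ agents are blind. This event is independent of $h_0$, of $\mu$ and of the tapes.

Let $F_1$ be the event that all $r$ rounds are successes of $a$. If $h_0$ is open, then $\mathbb P(F_1\mid h_0)\ge x_1\rho$. On $F_1$, the posterior mean of $a$ exceeds the others by at least $\zeta$. This proves (13) for $j=1$.

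**Block $j\ge2$.** Put $x_j=\min\{1,2x_{j-1}\}$. With probability $x_j$, the principal privately selects one slot uniformly at random.

If $h_0,\dots,h_{j-2}$ are open, the principal sends $(h_{j-2},a)$ to an agent whenever $F_{j-1}$ occurred or her slot was selected. In all other cases it discloses. Let $F_j$ be the event that a slot was selected, that $a$ is played at least $r$ times in block $j$, and that the first $r$ of these plays are successes.

Consider an agent who receives $(h_{j-2},a)$ and sees no round of blocks $j-1$ and $j$. Her observations add nothing to the message. By (13) for $j-1$, in every world,
$$\mathbb E\big[(\mu_a-\mu_b)\mathbf 1\{\text{this message is sent}\}\mid h_{j-2}\big]\ge\frac{x_{j-1}\rho\zeta}2-\frac{x_j}R>0 .$$
So she plays $a$. By (12) and a union bound, the probability that some agent in a given slot sees a round of these two blocks is at most $\min\{\alpha,\rho\zeta/2\}$.

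Now suppose $h_0,\dots,h_{j-1}$ are open. Let $Y$ be the event that the next $r$ unread entries of tape $a$ are successes. By (F1) and the choice of $r$ and $\rho$,
$$\mathbb E[(\mu_a-\mu_b)\mathbf 1_Y\mid h_{j-1}]\ge\rho\zeta .$$
The slot selection and the sets $A_t$ of block $j$ are independent of $h_{j-1}$, of $\mu$ and of the tapes. If a slot is selected and none of its agents sees either block, they all play $a$, and $F_j$ occurs exactly when $Y$ does. The left side of (13) is therefore at least $x_j(\rho\zeta-\rho\zeta/2)$. This completes the induction.

**End of the campaign.** Stop after the first block $j\ge2$ with $x_j=1$. If one of $h_0,\dots,h_{j-2}$ is not open, then either $a$ already has $n$ plays or (11) fails. If all are open, the selected slot plays $a$ exactly $r\ge n$ times, except with probability at most $\alpha$. So $a$ ends the campaign with fewer than $n$ plays with probability at most $2\alpha$. ∎
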